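# Pathwise Efficient Distributed Stochastic Approximation of Nonsingular Roots Under a Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a network seek a root of the mean of their data functions, and each function may be evaluated only once, at one point. A randomized recursive algorithm is proposed and compared with the off-line estimate, which a fusion center would obtain by storing all the functions and solving the pooled equation.

The data form a sequence that does not react to the algorithm. The pooled functions are assumed to obey a locally uniform law of large numbers, with no rate, and their limit to have a Lyapunov function and finitely many roots. Near each root they are assumed to be asymptotically linear with a nonsingular slope. The network has doubly stochastic weights and satisfies a mild mixing condition.

On every such sequence, with probability one, the estimate of each agent has the same first-order expansion as the off-line estimate, up to a term due to observations still in transit. Under moment conditions, Gaussian and non-Gaussian limit laws then carry over for stationary ergodic data, with no mixing assumption on the data. It is also proved that no deterministic algorithm matches the off-line estimate on all these sequences. Finally, a stationary ergodic example is given on which Polyak–Ruppert averaging loses the rate $k^{-1/2}$.

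**Index Terms**

Distributed stochastic approximation, asymptotic efficiency, off-line estimate, sample-path analysis, ergodic data, randomization.

## I. INTRODUCTION

### A. Background and Motivations

Stochastic approximation (SA) [1] estimates a root while using each observation once. Two basic questions are when it converges and whether it is as accurate as an estimate computed from the complete record.

The first question has a sample-path answer. There are conditions on an individual noise sequence that are necessary and sufficient for convergence [2], [3]. For the step size $1/k$ the condition is that the running mean of the noise tends to zero. Lei and Chen [4] carried the sample-path theory to networks. Their algorithm restarts from a fixed point when an expanding bound is crossed, and it coordinates the restarts by max-consensus. They proved convergence without growth conditions, and left open the rate, random networks, and discontinuous local functions.

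The second question has been answered one noise model at a time. For independent or martingale noise, efficiency is obtained by estimating the Jacobian [5]–[7] or by averaging the iterates [8], [9]. Averaging was extended to networks in [10], and a finite-sample comparison with the off-line estimate for independent data is given in [11]. There are also results for $L$-mixing data [12], Markov noise under drift conditions [13], and noise of infinite variance [14]. Sample-path rates and representations appear in [2], [15], [16], and data with a prescribed rate of averaging are treated in [17]. Each of these results assumes a probabilistic structure or a rate in the law of large numbers. The off-line estimate needs neither.

This paper shows that, at nonsingular roots and for exogenous data, a recursive distributed algorithm needs neither as well. Let $S_k$ be the sum of the first $k$ pooled noise terms at the root $x^0$, and let $H$ be the Jacobian there. Under conditions A1–A4 below, one algorithm gives, with probability one on every data sequence,

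$$k(\hat x_{i,k}-x^0)=-H^{-1}S_k+o(B_k)+O(T_k)$$

at every agent $i$. Here $B_k$ is an envelope of $S_1,\dots,S_k$. For instance, $B_k=O(k^h)$ whenever $S_k=O(k^h)$ with $h>0$. The term $T_k$ accounts for observations that have not yet spread through the network. The algorithm is told nothing about the size or the dependence of the noise, and it stores $O(l^2)$ numbers in dimension $l$.

The algorithm is randomized, and this is unavoidable. Every deterministic algorithm, whatever its memory, fails on some scalar affine data with bounded coefficients.

The absence of a rate causes two difficulties.

1. The Jacobian must be learned by probing, but probes much larger than the unknown noise level can spoil the expansion. Here the probe size is driven by the observations, and a counting argument shows that it is too small in only a vanishing fraction of the rounds.
2. A stuck iteration can produce the same residuals as slowly vanishing noise. Here the two are told apart by making two measurements in random order, so that only finitely many restarts occur.

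Several ingredients are borrowed. Restarts from a fixed point and max-consensus come from [2], [4]. The form of the final estimate goes back to [6]. Random perturbations for estimating a Jacobian are used in [7], and for identification under arbitrary noise in [18]. Geometrically growing samples are standard in retrospective approximation [19].

Section II formulates the problem and defines the algorithm. The results are stated in Section III and proved in Section IV and the Appendices. Section V gives an example, and Section VI contains concluding remarks.

### B. Notations

The agents are $\mathcal V=\{1,\dots,N\}$. Communication at time $k$ is described by a nonnegative matrix $W(k)=[\omega_{ij}(k)]$, and agent $i$ hears agent $j$ when $\omega_{ij}(k)>0$. Put

$$\Phi(k,j)=W(k)\cdots W(j),\qquad \Phi(k,k+1)=I,\qquad D(k,j)=\Big\|\Phi(k,j)-\tfrac1N\mathbf 1\mathbf 1^T\Big\|.$$

Norms are Euclidean for vectors and spectral for matrices. The pseudo-inverse of $M$ is $M^\dagger$. The projection of $z$ onto the closed ball of radius $\rho$ about the origin is $[z]_\rho$. The constant $C$ may change from line to line.

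## II. THE ALGORITHM

### A. Problem formulation

Agent $i$ has a sequence of data functions $F_{i,k}:\mathbb R^l\to\mathbb R^l$, $k\ge1$. At time $k$ it chooses one query $x_{i,k}$ and observes only

$$O_{i,k}=F_{i,k}(x_{i,k}).$$

The functions $F_{i,k}$ and the matrices $W(k)$ are fixed sequences. Random sequences independent of the algorithm's own draws are covered by conditioning. Thus the noise may depend on the current query, but not on earlier ones.

Let $F_k=\frac1N\sum_iF_{i,k}$ be the pooled function, let $f$ be the limit of $\frac1k\sum_{j\le k}F_j$, and let $J=\{x:f(x)=0\}$. An *off-line estimate* is an exact or approximate solution $\theta_k$ of

$$\sum_{j\le k}F_j(\theta_k)=0. \tag{1}$$

### B. Examples

In the additive model, $F_{i,k}(x)=f_i(x)+\varepsilon_{i,k}$, where $\{\varepsilon_{i,k}\}$ is an individual noise sequence.

In parameter estimation, $F_{i,k}(x)=\Psi_i(x,\xi_k)$ for a data process $\{\xi_k\}$. If $\Psi_i$ is the negative gradient of a loss, then (1) is the stationarity equation of the pooled empirical risk. For a linear adaptive filter it gives the centralized least squares estimate.

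### C. Definition of the algorithm

The agents share the time $k$ and a point $x^*$, which they query up to time $16$. For $m\ge4$, *round $m$* consists of the times $2^m<k\le2^{m+1}$ and is divided into four equal *quarters*. Put

$$K_m=m^{1/8},\qquad \varphi_m=m^22^{-m}.$$

The rounds are grouped into alternating *search* and *tracking* phases. Besides the type of the current phase, the state of an agent consists of:

- a restart number $\sigma$ and a counter $n$;
- a center $u$, an anchor $p$, and a residual $g$, all in $\mathbb R^l$;
- a probe size $c$ and a matrix $\hat H$.

Initially $\sigma=1$, $\hat H=0$, and a search phase starts with $u=x^*$ and $n=0$. In round $m$ each agent performs four steps.

**1) Queries.** In a search round, query $u$ throughout. A tracking round uses a pair $(\pi,\Delta)\in\{1,2\}\times\{-1,1\}^l$, supplied by step 4 of the preceding round, and the trial point

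$$u^+=p+\Big[u-[\hat H^\dagger g]_{\sqrt{\|g\|}}-p\Big]_1. \tag{2}$$

Query $u^+$ in quarter $\pi$, query $u+c\Delta$ in quarter $3$, and query $u$ in the other two quarters.

**2) Averaging.** For $q=1,2,3$, form the mean of the local observations over quarter $q$. During the first half of quarter $4$, repeatedly average these three vectors with the neighbors, using the weights $W(k)$. Call the results $Y_1,Y_2,Y_3$.

**3) Update.** *In a search round*, set $(p,g)\leftarrow(u,Y_1)$ if $n=0$ or $\|Y_1\|<\|g\|$. Then set

$$u\leftarrow u+Y_1/\sigma,\qquad n\leftarrow n+1.$$

When $n$ reaches $\sigma^2$, start a tracking phase with $u=p$, $c=\varphi_{m+1}$, $\hat H=0$ and $n=0$.

*In a tracking round*, put $g^+=Y_\pi$, $g^0=Y_{3-\pi}$ and $Z_m=[Y_3/c]_{K_m^2}\Delta^T$. Call the round a *stall* if

$$\|g\|>\varphi_m,\qquad \|g^+\|>\tfrac12\|g\|,\qquad \|g^0-g\|\le\tfrac14\|g\|. \tag{3}$$

Set $n\leftarrow n+1$ after a stall and $n\leftarrow0$ otherwise. If $\|g^+\|\le\frac12\|g\|$, *accept* the trial and set $(u,g)\leftarrow(u^+,g^+)$. Otherwise set $g\leftarrow g^0$. Further, set

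$$\hat H\leftarrow\frac{m\hat H+Z_m}{m+1},\qquad 
c\leftarrow\min\Big\{1,\ \max\Big\{\frac c4,\frac{\|Y_3\|}{K_m},\varphi_{m+1}\Big\}\Big\}. \tag{4}$$

If now $n\ge m\sigma/(\sigma+1)$, *restart*: increase $\sigma$ by one and begin a search phase with $u=x^*$ and $n=0$.

**4) Max-consensus.** Draw a uniform ticket in $[0,1]$ and a uniform pair $(\pi,\Delta)$, all draws being independent. At each time in the second half of quarter $4$, adopt the ticket, state and pair of the agent with the largest ticket among oneself and one's neighbors.

At all times agent $i$ also computes, from $s_{i,0}=0$,

$$s_{i,k}=\sum_j\omega_{ij}(k)s_{j,k-1}+O_{i,k},\qquad 
\hat x_{i,k}=\frac1k\Big(\sum_{t\le k}x_{i,t}-\hat H^\dagger s_{i,k}\Big), \tag{5}$$

where $\hat H$ is its current matrix. The vector $\hat x_{i,k}$ is its estimate of the root.

*Remark 2.1:* In every tracking round,

$$\|u-p\|\le1,\qquad \|u^+-u\|\le\sqrt{\|g\|},\qquad \varphi_m\le c\le1. \tag{6}$$

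A stall means that the Newton step failed although the residual at the center was reproduced. Every observation enters (5), including those made while probing or communicating. The agents need no identifiers and do not need to know $N$.

## III. CONVERGENCE AND EFFICIENCY RESULTS

### A. Assumptions

**A1** There is a locally bounded function $f$ such that, for every $R>0$,

$$\sup_{\|x\|\le R}\Big\|\frac1k\sum_{j\le k}F_j(x)-f(x)\Big\|\to0,\qquad 
\max_i\sup_{\|x\|\le R}\|F_{i,k}(x)\|=O(k).$$

**A2** The set $J$ is finite and nonempty. There is a continuously differentiable $v:\mathbb R^l\to\mathbb R$ such that

$$\sup_{r\le d(x,J)\le R}f(x)^T\nabla v(x)<0\qquad\text{for all }0<r<R.$$

For some $c_0>\|x^*\|$ one has $v(x^*)<\min_{\|x\|=c_0}v(x)$.

**A3** For each $x^0\in J$ there is a nonsingular matrix $H=H(x^0)$ such that

$$\sum_{j\le k}\big(F_j(x)-F_j(x')\big)=kH(x-x')+o\big(k\|x-x'\|+\ln^2k\big)$$

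as $k\to\infty$ and $x,x'\to x^0$ jointly.

**A4** The matrices $W(k)$ are doubly stochastic, and $D(\lceil17k/16\rceil,k)=O(k^{-2})$.

*Remark 3.1:* Consider the additive model with locally bounded $f_i$ and $f=\frac1N\sum_if_i$. Then A1 says that $\varepsilon_{i,k}=O(k)$ and that the running mean of the *pooled* noise tends to zero. A3 holds if $f$ is continuously differentiable near each root, with a nonsingular Jacobian there. The local functions may be discontinuous, and no growth rate in $x$ is imposed.

A2 is the Lyapunov condition of [4] for a finite root set. A3 is a sample-path form of the equicontinuity condition used for off-line estimates [20]. It places no restriction on the values $F_j(x^0)$. Under A3, solutions of (1) can converge to $x^0$ only if $\frac1k\sum_{j\le k}F_j(x^0)\to0$. So this part of A1 is necessary even off-line.

The graph conditions of [4] give $D(k,j)\le C\rho^{k-j}$ for some $\rho<1$ [21, Proposition 1], and hence imply A4.

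### B. Theorems

For a root $x^0$, define

$$S_k=\sum_{j\le k}F_j(x^0),\qquad S_k^*=\max_{j\le k}\|S_j\|,\qquad 
B_k=\sum_{0\le n\le\log_2k}S^*_{\lfloor k/2^n\rfloor}+\ln^3k.$$

Define also

$$T_k=\sum_{j\le k}D(k,j+1)\max_i\|O_{i,j}\|.$$

**Theorem 3.2:** Assume A1–A4. With probability one over the draws of the algorithm, there are finitely many restarts, and there is a root $x^0\in J$, possibly depending on the draws, such that the following hold for every agent $i$.

i) The queries converge to $x^0$, and

$$\|x_{i,k}-x^0\|=O\big((S_k^*+\ln^2k)/k\big). \tag{7}$$

ii) The estimates satisfy

$$k(\hat x_{i,k}-x^0)=-H^{-1}S_k+o(B_k)+O(T_k). \tag{8}$$

iii) If $\theta_k\to x^0$ and $\sum_{j\le k}F_j(\theta_k)=o(B_k)$, then

$$k(\hat x_{i,k}-\theta_k)=o(B_k)+O(T_k). \tag{9}$$

*Remark 3.3:* A1 gives $S_k^*=o(k)$, and hence $B_k=o(k)$. Let $b_k>0$ be regularly varying with a positive index. Then, for some $\kappa>0$,

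$$b_j\le C(j/k)^\kappa b_k\qquad(1\le j\le k), \tag{10}$$

so $S_k=O(b_k)$ implies $B_k=O(b_k)$.

For $N=1$ one has $T_k=0$. If $D(k,j)\le C\rho^{k-j}$, then $T_k=O(\max_{i,\,j\le k}\|O_{i,j}\|)$. For such a network, if $S_k=O(b_k)$ and the observations are $o(b_k)$, then

$$\hat x_{i,k}-x^0=-H^{-1}S_k/k+o(b_k/k).$$

The algorithm does not know $b_k$.

**Corollary 3.4:** Let $F_{i,k}(x)=\Psi_i(x,\xi_k)$, where $\{\xi_k\}$ is stationary and ergodic, and put $\Psi=\frac1N\sum_i\Psi_i$. Let the data, the network and the draws be mutually independent. Assume the following.

- On each ball, every $\|\Psi_i(\cdot,\xi)\|$ is bounded by an integrable function of $\xi$.
- The function $\Psi(\cdot,\xi)$ is continuous, and $f=E\Psi(\cdot,\xi_1)$ satisfies A2 with $J=\{x^0\}$.
- On a fixed neighborhood of $x^0$, $\Psi(\cdot,\xi)$ has a continuous derivative bounded by an integrable function of $\xi$. The matrix $H=E\,\partial_x\Psi(x^0,\xi_1)$ is nonsingular.
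- The $W(k)$ are doubly stochastic, and $ED(k,j)\le C\rho^{k-j}$ for some $\rho<1$.

Let $b_k>0$ be regularly varying with a positive index, and suppose that $\sup_kE(S_k^*/b_k)^\nu<\infty$ for some $\nu>0$. Then, for every $i$,

$$\frac{k(\hat x_{i,k}-x^0)+H^{-1}S_k}{b_k}\to0\quad\text{in probability}. \tag{11}$$

*Remark 3.5:* By (11), any limit law of $S_k/b_k$ passes to the estimates. Three cases are as follows.

- If the $F_k(x^0)$ are martingale differences with finite covariance $\Gamma$, then Doob's inequality and [22] give $\sqrt k(\hat x_{i,k}-x^0)\Rightarrow\mathcal N(0,H^{-1}\Gamma H^{-T})$. No mixing of the data or of the derivatives is needed.
- If they are independent and in the normal domain of attraction of a stable law of index $\alpha\in(1,2)$, then (11) holds with $b_k=k^{1/\alpha}$.
- If $E\|S_k\|^2=O(k^{2h})$ with $1/2<h<1$, as under long-range dependence, then $E(S_k^*)^2=O(k^{2h})$ by [23], and (11) holds with $b_k=k^h$.

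The network condition allows random link failures that preserve double stochasticity. Indeed, if the $W(k)$ are i.i.d. and $\lambda=\|EW(1)^TW(1)-\mathbf 1\mathbf 1^T/N\|<1$, then $ED(k,j)^2\le N\lambda^{k-j+1}$.

The next theorem shows that randomization is necessary. For $N=l=1$, let $\mathcal C$ be the class of data $F_k(x)=\varepsilon_k-A_kx$ such that

$$|\varepsilon_k|\le2,\qquad \tfrac12\le A_k\le2,\qquad \frac1k\sum_{j\le k}A_j\ \text{converges},\qquad S_k=\sum_{j\le k}\varepsilon_j=O(\sqrt k).$$

Each member satisfies A1–A4 with $J=\{0\}$, and its off-line estimate is $\theta_k=S_k/\sum_{j\le k}A_j$. By Theorem 3.2, the proposed algorithm gives $\sqrt k(\hat x_k-\theta_k)\to0$ almost surely on every member of $\mathcal C$.

**Theorem 3.6:** Consider any algorithm in which the query $x_k$ is a deterministic function of $O_1,\dots,O_{k-1}$ and the estimate $\hat x_k$ is a deterministic function of $O_1,\dots,O_k$. There is a member of $\mathcal C$ for which

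$$\limsup_{k\to\infty}\sqrt k\,|\hat x_k-\theta_k|>0.$$

*Proof:* See Appendix D.

## IV. PROOF OF THEOREM 3.2

Assume A1–A4. The proof has three parts.

1. The agents eventually share one state, which is driven by pooled means over the quarters.
2. The restarts cease, because near a root the noise can cause a stall with conditional probability at most $1/2$.
3. In the last phase $\hat H\to H$, and the queries stay within a constant multiple of the noise level from the root. This gives the expansion.

### A. Reduction to a Common State

Let $G_{m,q}(x)$ be the mean of $F_k(x)$ over quarter $q$ of round $m$. Let $\mathcal F_m$ be generated by all draws made before round $m$, except the pairs $(\pi,\Delta)$ drawn for use in round $m$.

**Lemma 4.1:** There is a nonrandom $m_0$ such that, almost surely, all agents start each round $m\ge m_0$ with the same state and the same pair $(\pi,\Delta)$. The state is $\mathcal F_m$-measurable. The pair is uniform and independent of $\mathcal F_m$. If the query $x$ of quarter $q\le3$ satisfies $\|x\|\le R$, then at every agent

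$$\|Y_q-G_{m,q}(x)\|\le C_R2^{-m}, \tag{12}$$

where $C_R$ is nonrandom.

*Proof:* Since $\|W(k)\|\le1$, the quantity $D(k,j)$ is nonincreasing in $k$. For large $m$, each half of quarter $4$ contains an interval $[j,\lceil17j/16\rceil]$ starting at its first time $j$. So the product of the weights over that half is within $O(4^{-m})$ of $\mathbf 1\mathbf 1^T/N$.

For large $m$ all entries of this product are positive. Hence the largest ticket, which is almost surely unique, reaches every agent in step 4. The winner is determined by the tickets alone, so its pair is uniform and independent of the past.

When the queries are common, the average of the local means is $G_{m,q}(x)$. Each local mean is $O(2^m)$ by A1, so step 2 gives (12). ∎

From now on $m\ge m_0$, and a subscript $m$ denotes the common state at the start of round $m$. The vectors $Y_q$, the matrix $Z_m$, and the words "stall" and "accept" refer to the agent that wins step 4 of the round.

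Three consequences of the assumptions will be used. A quarter $(a,b]$ satisfies $b\le8(b-a)$, and a sum over it is a difference of two partial sums. Thus A1 and (12) give, for each $R$, a nonrandom sequence $\delta_m(R)\downarrow0$ such that

$$\|Y_q-f(x)\|\le\delta_m(R)\qquad\text{for queries with }\|x\|\le R. \tag{13}$$

In the same way, A3 and (12) give the following. For each $\tau>0$ there is $r>0$ such that, for all large $m$ and all $x,x'$ within $r$ of the same root,

$$\begin{aligned}
\|G_{m,q}(x)-G_{m,q}(x')-H(x-x')\|&\le\tau(\|x-x'\|+\varphi_m),\\
\|Y_q-G_{m,q}(x)\|&\le\tau\varphi_m\quad\text{if $x$ is the query.}
\end{aligned} \tag{14}$$

Finally, for every bounded sequence $\{z_n\}$,

$$f(z_n)\to0\iff d(z_n,J)\to0. \tag{15}$$

The forward implication follows from A2. For the converse, divide A3 by $k$ and let $k\to\infty$. This shows that $f$ is continuous at each root.

### B. Finiteness of the Restart Number

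**Lemma 4.2:** Suppose that there are infinitely many restarts, and let $(p,g)$ be the pair with which the $\sigma$-th search phase ends. Then $\|p\|<c_0$ for large $\sigma$. Moreover, $g\to0$ and $f(p)\to0$ as $\sigma\to\infty$.

*Proof:* See Appendix A.

**Lemma 4.3:** Almost surely, for every $\tau>0$ there are $r>0$ and $m_1$ with the following property. Suppose that $m_1\le a<b$, that $x^0\in J$, and that rounds $a,\dots,b-1$ are tracking rounds with $\|u_m-x^0\|\le r$ and $c_m\le r$. Then

$$\|\hat H_b-H\|\le\frac ab\|\hat H_a-H\|+\tau. \tag{16}$$

*Proof:* See Appendix B.

**Lemma 4.4:** Almost surely there are finitely many restarts.

*Proof:* See Appendix C.

### C. The Last Phase

Every search phase is finite. So, by Lemma 4.4, all sufficiently late rounds belong to one tracking phase. Its anchor $p$ is fixed, and its queries are bounded by (6). Constants may now depend on the draws.

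**Lemma 4.5:** There is $x^0\in J$ such that $u_m\to x^0$, $u_m^+\to x^0$, $g_m\to0$, $c_m\to0$ and $\hat H_m\to H$.

*Proof:* The residual $g_m$ was measured at $u_m$ in round $m-1$. Hence $g_m-f(u_m)\to0$ by (13). At each acceptance,

$$\|f(u_{m+1})\|\le\tfrac12\|f(u_m)\|+o(1).$$

So $f(u_m)\to0$ if there are infinitely many acceptances.

Otherwise $u_m$ is eventually a constant $u$, and both $g_m$ and $g^0$ tend to $f(u)$. If $f(u)\neq0$, every late round satisfies (3). The counter then equals $m-O(1)$ and forces a restart, which is impossible. Thus $f(u_m)\to0$ in both cases.

It follows that $g_m\to0$, and $d(u_m,J)\to0$ by (15). By (6), $u_m^+-u_m\to0$ and $u_{m+1}-u_m\to0$. Since $J$ is finite, $u_m$ and $u_m^+$ converge to a single root $x^0$.

The vectors $Y_3$ are bounded, so $c_{m+1}\le c_m/4+o(1)$ and $c_m\to0$. Letting $b\to\infty$ and then $\tau\to0$ in (16) gives $\hat H_m\to H$. ∎

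Put $\beta_m=S^*_{2^m}+m^2$. This sequence is increasing.

**Lemma 4.6:** For large $m$, every query of round $m$ is within $C2^{-m}\beta_m$ of $x^0$.

*Proof:* Put $\eta_m=2^{-m}\beta_{m+1}$. Then $\|G_{m,q}(x^0)\|\le8\eta_m$, $\varphi_m\le\eta_m$ and $\eta_{m-1}\le2\eta_m$. By (14) and Lemma 4.5, the measurement at a query $x$ of round $m$ satisfies

$$Y_q=H(x-x^0)+o(\|x-x^0\|)+O(\eta_m). \tag{17}$$

Let $d_m=\|u_m-x^0\|$ and $d_m^+=\|u_m^+-x^0\|$. Applying (17) to round $m-1$ gives

$$g_m=H(u_m-x^0)+o(d_m)+O(\eta_{m-1}). \tag{18}$$

For large $m$ the inner projection in (2) is inactive, because $g_m\to0$ and $\hat H_m^\dagger\to H^{-1}$. The outer projection does not increase the distance to $x^0$, because $\|x^0-p\|\le1$. Hence

$$d_m^+\le\|u_m-x^0-\hat H_m^{-1}g_m\|\le o(d_m)+C\eta_{m-1}. \tag{19}$$

If the trial is accepted, then $d_{m+1}=d_m^+$. If it is rejected, then $d_{m+1}=d_m$ and

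$$\|g_m\|<2\|g^+\|\le C(d_m^++\eta_m).$$

In the second case, (18), (19) and the nonsingularity of $H$ give $d_m\le o(d_m)+C\eta_m$. So in both cases

$$d_{m+1}\le o(d_m)+C\eta_m.$$

By (4) and (17),

$$c_{m+1}\le c_m/4+C(c_m+d_m+\eta_m)/K_m+\varphi_{m+1}.$$

Therefore $e_m=2^m(c_m+d_m)$ satisfies $e_{m+1}\le\frac23e_m+C\beta_{m+1}$ for large $m$. Since $\beta_m$ increases, $e_m\le C\beta_m$. Together with (19), this proves the lemma. ∎

### D. Proof of Theorem 3.2 and Corollary 3.4

Let $k$ lie in round $m$. Lemma 4.6 gives (7). Since $2^n\le\lfloor k/2^{m-n}\rfloor$ for $n\le m$, we have $\sum_{n\le m}\beta_n\le CB_k$. Consequently

$$X_{i,k}:=\sum_{j\le k}(x_{i,j}-x^0)=O(B_k). \tag{20}$$

Let $I$ be a quarter of round $n$, or an initial part of one, and let $x$ be its common query. Apply A3 at the two ends of $I$ and use Lemma 4.6. This gives, as $n\to\infty$,

$$\sum_{j\in I}F_j(x)=\sum_{j\in I}F_j(x^0)+|I|\,H(x-x^0)+o(\beta_n).$$

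Sum these relations up to time $k$. The early rounds contribute $O(1)$, and $B_k\to\infty$. We obtain

$$\bar s_k:=\sum_{j\le k}\frac1N\sum_{i'\in\mathcal V}O_{i',j}=S_k+HX_{i,k}+o(B_k).$$

By (5), $s_{i,k}=\sum_{j\le k}\sum_{i'}\Phi(k,j+1)_{ii'}O_{i',j}$. Hence $\|s_{i,k}-\bar s_k\|\le\sqrt N\,T_k$, and

$$k(\hat x_{i,k}-x^0)=(I-\hat H_m^{-1}H)X_{i,k}-\hat H_m^{-1}S_k+o(B_k)+O(T_k).$$

Now $\hat H_m\to H$, $\|S_k\|\le B_k$ and (20) give (8).

For iii), A3 gives

$$S_k+kH(\theta_k-x^0)=o\big(k\|\theta_k-x^0\|+B_k\big).$$

Thus $k\|\theta_k-x^0\|=O(B_k)$, and then $k(\theta_k-x^0)=-H^{-1}S_k+o(B_k)$. Subtracting this from (8) proves (9). ∎

*Proof of Corollary 3.4:* The pointwise ergodic theorem holds for integrable random elements of a separable Banach space [24]. Apply it to $\Psi(\cdot,\xi_k)$ on closed balls, and to its derivative on a closed ball about $x^0$. This gives the first part of A1, and A3 follows by integrating along segments.

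The second part of A1 holds because $\Lambda(\xi_k)/k\to0$ almost surely for each integrable $\Lambda$. A4 holds almost surely by Markov's inequality and the Borel–Cantelli lemma. Conditioning on the data and the network, we obtain (8) almost surely.

We may assume $\nu\le1$. Subadditivity of $t\mapsto t^\nu$ and (10) give $EB_k^\nu=O(b_k^\nu)$, so $B_k/b_k$ is tight.

Let $\Lambda$ be an integrable bound for all $\|\Psi_i\|$ on the unit ball about $x^0$. All late queries lie in this ball. So $T_k$ is at most a fixed finite random variable plus $\sum_{j\le k}D(k,j+1)\Lambda(\xi_j)$, and this sum has bounded expectation. Thus $T_k$ is tight, and (11) follows. ∎

## V. AN EXAMPLE

This example shows that averaging the iterates does not suffice even for stationary ergodic data with Gaussian noise at the root. Let $N=l=1$ and

$$F_k(x)=\varepsilon_k-A_kx,$$

where the $\varepsilon_k$ are independent standard normal variables. Independently of them, let $A_k\in\{0,1\}$ mark the epochs of a stationary renewal process. Its integer gaps $L$ satisfy $P(L>t)\sim1/(t\ln^2t)$, so their mean $\mu$ is finite. This describes a sensor that returns pure noise during outages.

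The data are stationary and ergodic, and $f(x)=-x/\mu$. By Corollary 3.4,

$$\sqrt k\,\hat x_k\Rightarrow\mathcal N(0,\mu^2),$$

which is also the limit law of the off-line estimate.

**Proposition 5.1:** Let $z_{k+1}=z_k+\gamma_kF_k(z_k)$, where $z_1$ is fixed and $\gamma_k=\gamma k^{-\alpha}$ with $0<\gamma\le1$ and $0<\alpha<1$. Put $\bar z_k=\frac1k\sum_{j\le k}z_j$. Then $\sqrt k\,|\bar z_k|\to\infty$ in probability.

*Proof:* Given $\{A_j\}$, the variable $k\bar z_k$ is Gaussian. The coefficient of $\varepsilon_j$ in it is

$$\gamma_j\sum_{t=j+1}^k\prod_{s=j+1}^{t-1}(1-\gamma_sA_s),$$

and all terms of this sum are nonnegative. Suppose that $A_s=0$ on an interval $(a,a+n]\subset[1,k]$ with $n\ge2$. For $j$ in this interval the coefficient is at least $\gamma_k(a+n-j)$. The conditional variance is then at least $\gamma_k^2n^3/8$.

Take $n=\lfloor k/\ln^3k\rfloor$. With probability tending to one, the first $\lfloor k/(2\mu)\rfloor$ complete gaps end before time $k$. Since $kP(L>n)\to\infty$, one of them exceeds $n$ with probability tending to one. On these events the conditional variance of $\sqrt k\,\bar z_k$ is at least a constant times $k^{2-2\alpha}/\ln^9k$, which diverges. ∎

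## VI. CONCLUDING REMARKS

Under A1–A4, a network that evaluates each data function once reproduces the first-order expansion of the centralized off-line estimate, apart from the observations in transit. No rate is needed in the law of large numbers. Randomization is necessary for such a result, even for one agent with scalar affine data.

The result is asymptotic. The state is updated once per doubling of time, so the transient can be very long, and no finite-time advantage over existing algorithms is claimed. Theorem 3.2 also does not contain the convergence theorem of [4], which allows singular roots, infinite root sets, and noise that depends on past queries.

It remains to determine how far efficiency extends to data that react to the algorithm, as in adaptive control, and whether it can be combined with a short transient on well-mixing data.

## APPENDIX A
## PROOF OF LEMMA 4.2

Since $v(J)$ is finite, we can choose

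$$v(x^*)<\ell_1<\ell_2<\min_{\|x\|=c_0}v(x)\qquad\text{with}\qquad[\ell_1,\ell_2]\cap v(J)=\emptyset.$$

The compact set $Q=\{x:\|x\|\le c_0,\ v(x)\le\ell_2\}$ contains $x^*$ and has positive distance from the sphere $\|x\|=c_0$.

The $\sigma$-th search starts no earlier than round $\sigma$. By (13), the local boundedness of $f$ and the continuity of $\nabla v$, a search step from $u\in Q$ has length $O(1/\sigma)$ and satisfies

$$v(u+Y_1/\sigma)=v(u)+\frac{f(u)^T\nabla v(u)+o(1)}{\sigma}. \tag{A.1}$$

Here $o(1)\to0$ as $\sigma\to\infty$, uniformly on $Q$.

Let $\sigma$ be large. A step from $Q$ stays in the ball of radius $c_0$. If $v(u)\le\ell_1$, the new value of $v$ is at most $\ell_2$. If $v(u)\in[\ell_1,\ell_2]$, then $u$ is bounded away from $J$, and $v$ decreases by A2 and (A.1). So the whole search stays in $Q$, and $\|p\|<c_0$.

Fix $r>0$. Suppose that all $\sigma^2$ queries were at distance at least $r$ from $J$. By A2 and (A.1), $v$ would fall by at least a positive constant times $\sigma$. This is impossible for large $\sigma$, because $v$ is bounded on $Q$.

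Hence the smallest distance from a query to $J$ tends to zero. By (15) and (13), so does the smallest value of $\|Y_1\|$, which is $\|g\|$. Finally, $\|f(p)\|\le\|g\|+\delta_\sigma(c_0)\to0$. ∎

## APPENDIX B
## PROOF OF LEMMA 4.3

Put $Z_m=0$ in search rounds, and let

$$M_b=\sum_{m_0\le m<b}\big(Z_m-E[Z_m\mid\mathcal F_m]\big).$$

Since $\|Z_m\|\le\sqrt l\,m^{1/4}$, the strong law for martingales gives $M_b/b\to0$ almost surely. Hence

$$\max_{a\le b}\|M_b-M_a\|=o(b). \tag{B.1}$$

For rounds $a,\dots,b-1$ as in the lemma, (4) gives

$$b(\hat H_b-H)=a(\hat H_a-H)+M_b-M_a+\sum_{m=a}^{b-1}\big(E[Z_m\mid\mathcal F_m]-H\big). \tag{B.2}$$

Fix $\tau'\in(0,1)$. The vector $w_m=G_{m,3}(u_m)/c_m$ is $\mathcal F_m$-measurable. Choose $r$ small and $m_1$ large. Since $c_m\ge\varphi_m$, (14) then gives

$$Y_3/c_m=w_m+H\Delta+\zeta_m,\qquad\|\zeta_m\|\le\tau', \tag{B.3}$$

for every value of $\Delta$ and every winning agent. Call round $m$ *quiet* if $\|w_m\|\le K_m^2/2$, and *loud* otherwise.

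*Quiet rounds.* For large $m$ the projection in $Z_m$ is inactive. Since $E\Delta=0$ and $E\Delta\Delta^T=I$, (B.3) gives

$$\|E[Z_m\mid\mathcal F_m]-H\|\le\sqrt l\,\tau'. \tag{B.4}$$

*Loud rounds.* The projection is nonexpansive, and $[w_m]_{K_m^2}\Delta^T$ has conditional mean zero. So (B.3) gives

$$\|E[Z_m\mid\mathcal F_m]-H\|\le C, \tag{B.5}$$

where $C$ depends only on $l$ and $H$.

It remains to count the loud rounds. In such a round $\|Y_3\|\ge K_m^2c_m/4$ for large $m$. By (13), $Y_3$ is bounded, so $\|Y_3\|/K_m\le1$. Thus (4) gives $c_{m+1}\ge K_mc_m/4$. In every round $c_{m+1}\ge c_m/4$. Since $c_b\le1$ and $c_a\ge2^{-a}$,

$$\prod_{a\le m<b,\ m\text{ loud}}K_m\le4^{b-a}\,\frac{c_b}{c_a}\le8^b.$$

Every factor is at least $1$, and those with $m\ge\sqrt b$ are at least $b^{1/16}$. The number of loud rounds is therefore at most

$$\sqrt b+\frac{16\,b\ln8}{\ln b}=o(b), \tag{B.6}$$

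uniformly in $a$.

Substituting (B.1) and (B.4)–(B.6) into (B.2) yields

$$\|\hat H_b-H\|\le\frac ab\|\hat H_a-H\|+\sqrt l\,\tau'+o(1).$$

Take $\tau'<\tau/(2\sqrt l)$ and enlarge $m_1$. Since $J$ is finite, one choice of $r$ and $m_1$ serves all roots. ∎

## APPENDIX C
## PROOF OF LEMMA 4.4

**Step 1: Near a root, a stall has conditional probability at most $1/2$.**

For a nonrandom $r_0>0$, call a tracking round $m$ *sound* if, for some root $x^0$,

$$\max\big\{\|u_m-x^0\|,\ \|p_m-x^0\|,\ \|g_m\|,\ \|\hat H_m-H\|\big\}\le r_0.$$

This event belongs to $\mathcal F_m$. If $r_0$ is small, then in a sound round $\hat H_m$ is invertible, with

$$\|\hat H_m^{-1}\|\le2\|H^{-1}\|,\qquad\|H\hat H_m^{-1}-I\|\le\tfrac1{16}.$$

Both projections in (2) are then inactive, so $u_m^+=u_m-\hat H_m^{-1}g_m$.

A stall requires $\|g_m\|>\varphi_m$, so assume this. Use (14) with $\tau(2\|H^{-1}\|+1)\le1/16$, decreasing $r_0$ if necessary. For all $m$ beyond a nonrandom bound, the vector $Y_1$ is within $\|g_m\|/16$ of the value of $G_{m,1}$ at the query, and

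$$\|G_{m,1}(u_m^+)-G_{m,1}(u_m)+g_m\|\le\tfrac18\|g_m\|. \tag{C.1}$$

There are two cases, and $\mathcal F_m$ determines which one occurs.

- Suppose that $\|G_{m,1}(u_m)-g_m\|>\frac5{16}\|g_m\|$. If $\pi=2$, then $g^0=Y_1$ and $\|g^0-g_m\|>\frac14\|g_m\|$. There is no stall.
- Otherwise (C.1) gives $\|G_{m,1}(u_m^+)\|\le\frac7{16}\|g_m\|$. If $\pi=1$, then $g^+=Y_1$ and $\|g^+\|\le\frac12\|g_m\|$. There is no stall.

Hence $P(\text{round }m\text{ is a sound stall}\mid\mathcal F_m)\le\frac12$ for large $m$.

Let $E_m$ be the event that all rounds in $(m/2,m]$ are sound stalls. Then $P(E_m)\le2^{-m/2}$ for large $m$. By the Borel–Cantelli lemma, almost surely only finitely many $E_m$ occur.

**Step 2: Infinitely many restarts would produce infinitely many $E_m$.**

Suppose that there are infinitely many restarts on a path for which Lemma 4.3 holds. Consider the $\sigma$-th tracking phase, with first round $a$ and last round $m$.

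By Lemma 4.2 and (6), for large $\sigma$ its queries have norm at most $R=c_0+1+\sqrt l$. Put $\delta=\delta_\sigma(R)$. Throughout the phase $\|g-f(u)\|\le\delta$. At an acceptance,

$$\|f(u^+)\|\le\tfrac12\|g\|+\delta\le\tfrac12\|f(u)\|+\tfrac32\delta.$$

Thus $\|f(u)\|\le\max\{\|f(p)\|,3\delta\}$ throughout the phase.

By Lemma 4.2 and (15), $\|g\|$ and $d(u,J)$ tend to zero as $\sigma\to\infty$, uniformly over the phase. By (6), so do the steps of $u$. Since $J$ is finite, $u$ stays within $o(1)$ of a single root during the phase. The anchor $p$, being the first center, is also within $o(1)$ of that root. Moreover, (4) gives $c\le\max\{\varphi_a,C/K_a\}=o(1)$.

The restart at round $m$ requires at least $m\sigma/(\sigma+1)$ consecutive stalls. So all rounds in $(m/2,m]$ are stalls, and $a\le m/(\sigma+1)+1$. Since $\hat H_a=0$, Lemma 4.3 gives, for every $b\in(m/2,m]$,

$$\|\hat H_b-H\|\le\Big(\frac2{\sigma+1}+\frac2m\Big)\|H\|+o(1)=o(1).$$

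For large $\sigma$ all these rounds are sound, so $E_m$ occurs. By Step 1, infinitely many restarts have probability zero. ∎

## APPENDIX D
## PROOF OF THEOREM 3.6

Suppose that a deterministic algorithm gives $\hat x_k-\theta_k=o(k^{-1/2})$ on all of $\mathcal C$.

First take $A_k=1$. Let $\varepsilon_k=1$ on the intervals $(4^n-2^n,4^n]$, $n\ge1$, and let $\varepsilon_k=0$ elsewhere. These data belong to $\mathcal C$. Let $S_k$ be their partial sums, and let $x_k$ be the queries that the algorithm makes on them.

Let $\lambda_k\in[-\frac12,1]$ be a sequence such that

$$\frac1k\sum_{j\le k}\lambda_j\to\bar\lambda,\qquad|\lambda_kx_k|\le1,\qquad U_k:=\sum_{j\le k}\lambda_jx_j=O(\sqrt k). \tag{D.1}$$

Then the data

$$F_k'(x)=\varepsilon_k+\lambda_kx_k-(1+\lambda_k)x$$

also belong to $\mathcal C$, and $F_k'(x_k)=F_k(x_k)$. By induction, the algorithm makes the same queries and gives the same estimates on both data sequences. So the two off-line estimates differ by $o(k^{-1/2})$. They equal $S_k/k$ and $(S_k+U_k)/\big(k(1+\bar\lambda+o(1))\big)$. Therefore

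$$U_k=\bar\lambda S_k+o(\sqrt k). \tag{D.2}$$

Put $V_k=\sum_{j\le k}\min\{1,|x_j|\}$. In each of two cases we construct a sequence that satisfies (D.1) and violates (D.2).

*Case 1: $V_k=O(\sqrt k)$.* Let $\lambda_k=1$ if $|x_k|\le1$ and $\varepsilon_k=0$, and let $\lambda_k=0$ otherwise. Only $O(\sqrt k)$ of the first $k$ terms vanish, and $|U_k|\le V_k$. So (D.1) holds with $\bar\lambda=1$. Across $(4^n-2^n,4^n]$ the sum $U_k$ is constant, while $S_k$ increases by $2^n$. This contradicts (D.2).

*Case 2: $\limsup V_k/\sqrt k=\infty$.* Put $k_0=0$ and $U_0=V_0=0$. Given $k_{n-1}$, let $k_n$ be the first $k>k_{n-1}$ such that

$$U_{k_{n-1}}+\frac{V_k-V_{k_{n-1}}}{n+1}\ge\sqrt k.$$

Such a $k$ exists by the assumption of this case. For $k_{n-1}<j\le k_n$, define $\lambda_j$ by

$$\lambda_jx_j=\frac{\min\{1,|x_j|\}}{n+1},$$

with $\lambda_j=0$ if $x_j=0$. Then $|\lambda_j|\le1/(n+1)$, so $\bar\lambda=0$.

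We have $U_k<\sqrt k$ for $k_{n-1}<k<k_n$, and the increment of $U$ at time $k_n$ is at most $1/(n+1)$. By induction,

$$U_{k_n}\le\sqrt{k_n}+\sum_{j\le n}\frac1{j+1}\le\sqrt{k_n}+\ln(k_n+1).$$

So (D.1) holds. But $U_{k_n}\ge\sqrt{k_n}$ for every $n$, which contradicts (D.2). ∎

## REFERENCES

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[2] H.-F. Chen, *Stochastic Approximation and Its Applications*. Dordrecht: Kluwer, 2002.

[3] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Adv. Appl. Probab.*, vol. 28, 1996.

[4] J. Lei and H.-F. Chen, "Distributed stochastic approximation algorithm with expanding truncations," arXiv:1410.7180.

[5] J. H. Venter, "An extension of the Robbins–Monro procedure," *Ann. Math. Statist.*, vol. 38, 1967.

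[6] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

[7] J. C. Spall, "Adaptive stochastic approximation by the simultaneous perturbation method," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Tech. Rep. 781, Cornell University, 1988.

[9] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[10] P. Bianchi, G. Fort, and W. Hachem, "Performance of a distributed stochastic approximation algorithm," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," *Proc. Conf. Learning Theory*, 2015.

[12] L. Gerencsér, "A representation theorem for the error of recursive estimators," *SIAM J. Control Optim.*, vol. 44, 2006.

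[13] C. K. Lauand and S. Meyn, "Revisiting step-size assumptions in stochastic approximation," arXiv:2405.17834.

[14] H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, and M. A. Erdogdu, "Convergence rates of stochastic gradient descent under infinite noise variance," *Adv. Neural Inf. Process. Syst.*, 2021.

[15] D. Ruppert, "Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise," *Ann. Probab.*, vol. 10, 1982.

[16] E. K. P. Chong, I.-J. Wang, and S. R. Kulkarni, "Noise conditions for prespecified convergence rates of stochastic approximation algorithms," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[17] S. Laruelle and G. Pagès, "Stochastic approximation with averaging innovation applied to finance," arXiv:1007.3578.

[18] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, 2004.

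[19] R. Pasupathy, "On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization," *Oper. Res.*, vol. 58, 2010.

[20] A. Pakes and D. Pollard, "Simulation and the asymptotics of optimization estimators," *Econometrica*, vol. 57, 1989.

[21] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[22] P. Billingsley, "The Lindeberg–Lévy theorem for martingales," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[23] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, vol. 35, 1976.

[24] U. Krengel, *Ergodic Theorems*. Berlin: de Gruyter, 1985.
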